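\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.25in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\EqFin}{\operatorname{Eq}^{\mathrm{Fin}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{The First Draw Is Free\\[4pt]
\large Revising One's Action in Bounded Games with Finitely Many Players}
\author{Claude}
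\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finitely additive equilibria cannot always avoid dominated actions, but they can avoid paying for them. Every bounded game with finitely many players has such an equilibrium in which nobody gains from any rule that trades her realized action for a finite lottery or a fresh draw. This is sharp: I construct a bounded two-player game in which no equilibrium withstands rules that consult two independent draws, and no limit of equilibria of finite restrictions withstands even those that consult one.
\end{abstract}

\section{Who Pays for Dominated Play?}

In a finite game, a player who cannot gain by switching to a fixed action cannot gain by anything cleverer. Infinite games are less forgiving. With finitely additive probabilities, she may gain nothing from ``play \(n\),'' whatever \(n\) is, and yet gain a great deal from ``play one more than you were going to.''

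This matters for dominance. \citet{Whitmeyer2026} shows that every bounded game with finitely many players has a finitely additive equilibrium that ignores each strictly dominated action, and that ignoring all of them at once can be impossible. His equilibria, like those of \citet{KhanPedersenStinchcombe2026}, are tested only against fixed actions. A player may therefore be sure to draw a dominated action, and be able to profit by trading it for one that dominates it. Is that also a price of universal existence? More generally, how demanding can the test be made?

I find the threshold. Every bounded game with finitely many players has a finitely additive equilibrium that ignores each dominated action and withstands every \textit{one-draw rule}: a player may inspect her realized action and then keep it, exchange it for any finite lottery, or discard it and draw again. Dominated play may persist, but correcting it earns nothing.

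Two draws are too many. I construct a bounded two-player game, with Lipschitz payoffs that are strictly concave in own actions, in which no equilibrium survives if each player may consult two independent draws from her own strategy. The only two-draw rule needed is itself an appeal to dominance: replace a coin flip between two actions with their midpoint, which strictly dominates it.

The same game shows that the improvement requires a different construction. Whitmeyer's equilibria are limits of equilibria of finite restrictions, and in my game every such limit is upset by a one-draw rule. Finite restrictions do go part of the way. If rules may only exchange actions for finite lotteries that are always at least as good, then some such limit withstands them all.

\section{Games, Draws \& Revisions}\label{sec:setup}

Write \(\Gamma=(I,(A_i)_{i\in I},(u_i)_{i\in I})\) for a game and \(A\coloneqq\times_{i\in I}A_i\). Every game in this paper satisfies the following.

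\begin{assumption}\label{ass:bounded}
There are finitely many players, each with a nonempty action set and a bounded payoff function.
\end{assumption}

Let \(\Delta_f(X)\) be the set of finitely supported lotteries on \(X\), and let \(\delta_x\) be the point mass at \(x\). A \textit{profile} is an element \(\sigma\) of \(\times_{i\in I}\Delta_f(A_i)\). Payoffs are extended multilinearly. A \textit{finite restriction} \(\Gamma|_F\) confines each player \(i\) to a finite nonempty \(F_i\subseteq A_i\). A profile supported on \(F\) is an \textit{\(\varepsilon\)-equilibrium} of \(\Gamma|_F\) if \(u_i(b,\sigma_{-i})\leq u_i(\sigma)+\varepsilon\) for every \(i\) and every \(b\in F_i\).

I use the terminology of \citet{Whitmeyer2026}. The set \(D_i(\Gamma)\) of \textit{strictly dominated} actions consists of those \(a_i\) for which some \(q\in\Delta_f(A_i)\) has \(u_i(q,a_{-i})>u_i(a_i,a_{-i})\) for all \(a_{-i}\). A \textit{finitely additive probability} on \(A\) is a positive linear map \(\widehat\Lambda\colon\ell^\infty(A)\to\R\) with \(\widehat\Lambda(\mathbf 1_A)=1\); its marginals are denoted \(\widehat\Lambda_i\). It has \textit{point-nullity} if \(\widehat\Lambda_i(\mathbf 1_{\{a_i\}})=0\) for every \(i\) and every \(a_i\in D_i(\Gamma)\).

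The set \(\EqFin(\Gamma)\) of \textit{finitely approximable equilibria} consists of the weak-* limits of mixed Nash equilibria of finite restrictions, viewed as distributions on \(A\). The limits are taken along \textit{exhaustive} nets of restrictions, meaning those that eventually contain any given finite set of actions.

A probability on \(A\) describes one use of each player's randomizing device. To describe several uses, let \(\Omega\coloneqq\times_{i\in I}A_i^{\N}\). The coordinate \(\omega_i^\ell\) is player \(i\)'s \(\ell\)-th \textit{draw}, and \(\omega^1\in A\) lists the first draws. Let \(H\) be the space of bounded functions on \(\Omega\) that depend on finitely many draws.

\begin{definition}\label{def:randomization}
A \textit{randomization} is a positive linear map \(\Theta\colon H\to\R\), with \(\Theta(\mathbf 1_\Omega)=1\), such that
\begin{enumerate}[noitemsep]
\item \(\Theta(h)\) is unchanged when finitely many of one player's draws are permuted; and
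\item \(\Theta(hh')=\Theta(h)\Theta(h')\) whenever \(h\) and \(h'\) depend on disjoint sets of draws.
\end{enumerate}
Its \textit{outcome} is the finitely additive probability \(\widehat\Lambda(h)\coloneqq\Theta(\omega\mapsto h(\omega^1))\) on \(A\).
\end{definition}

Independent sampling from a profile \(\sigma\) defines a randomization \(\Theta^\sigma\). Every other randomization is a limit of these.

\begin{lemma}\label{lem:dense}
Under pointwise convergence on \(H\), the set of randomizations is compact, and those of the form \(\Theta^\sigma\) are dense in it.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
The defining conditions cut out a closed subset of the compact space \(\times_{h\in H}[-\norm h_\infty,\norm h_\infty]\).

For density, fix \(\Theta\), and let \(h\in H\) depend on the first \(k\) draws of each player. Subtracting a constant, assume \(\Theta(h)=0\). Let \(\sigma^N(\omega)\) be the profile of empirical distributions of the first \(N\) draws. Then \(\Theta^{\sigma^N(\omega)}(h)\) is the average of \(h_t(\omega)\) over all maps \(t\colon I\times\{1,\ldots,k\}\to\{1,\ldots,N\}\), where \(h_t\) is \(h\) evaluated at the draws \(\omega_i^{t(i,\ell)}\). For all but a fraction \(O(1/N)\) of pairs \((t,t')\), the draws involved are all distinct, in which case \(\Theta(h_th_{t'})=\Theta(h)^2=0\). Hence,
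\[
\Theta\Bigl(\omega\mapsto\bigl(\Theta^{\sigma^N(\omega)}(h)-\Theta(h)\bigr)^2\Bigr)=O(1/N).
\]
Add these bounds over any finite collection of functions \(h\). By positivity of \(\Theta\), the sum of squares is \(O(1/N)\) at some \(\omega\), which supplies the approximating profile.
\end{proof}

\begin{definition}\label{def:rule}
For \(k\geq1\), a \textit{\(k\)-draw rule} for player \(i\) assigns to each \(c\in A_i^k\) a finitely supported function \(\rho(c)\colon A_i\to[0,1]\) of total mass \(|\rho|(c)\leq1\). Its \textit{gain} at \(\Theta\) is
\[
\gamma_i(\rho,\Theta)\coloneqq\Theta\Bigl(\omega\mapsto\sum_{b\in A_i}\rho(\omega_i^2,\ldots,\omega_i^{k+1})(b)\bigl[u_i(b,\omega^1_{-i})-u_i(\omega^1)\bigr]\Bigr).
\]
A randomization is \textit{\(k\)-proof} if no player has a \(k\)-draw rule with positive gain.
\end{definition}

In words, the player looks at \(k\) of her own draws, \(c\), and plays \(b\) with probability \(\rho(c)(b)\). With the remaining probability she plays a draw she has not looked at. She observes nobody else's draws. I write \(\gamma_i(\rho,\sigma)\) for \(\gamma_i(\rho,\Theta^\sigma)\), and I regard a map \(A_i^k\to A_i\) as a rule whose values are point masses.

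Gains are continuous in \(\Theta\), and \((k+1)\)-proofness implies \(k\)-proofness. By Definition~\ref{def:randomization}, the gain from a one-draw rule depends only on the outcome. It equals
\[
\widehat\Lambda\bigl(a\mapsto u_i(\rho(a_i),a_{-i})\bigr)-\widehat\Lambda_i(|\rho|)\,\widehat\Lambda(u_i),
\tag{G}\label{eq:gain}
\]
and I use this formula for the gain at \(\widehat\Lambda\in\EqFin(\Gamma)\) as well. Constant maps have nonpositive gain exactly when
\[
\widehat\Lambda\bigl(a\mapsto u_i(b,a_{-i})\bigr)\leq\widehat\Lambda(u_i)\qquad\text{for every }i\in I\text{ and }b\in A_i,
\tag{N}\label{eq:nash}
\]
which is the usual equilibrium condition. In a finite game, \(\Theta^\sigma\) is \(k\)-proof if and only if \(\sigma\) is a Nash equilibrium, whatever \(k\) is.

\begin{definition}
An \textit{upgrade} for player \(i\) is a one-draw rule \(\rho\colon A_i\to\Delta_f(A_i)\) such that \(u_i(\rho(a_i),a_{-i})\geq u_i(a)\) for every \(a\in A\).
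\end{definition}

For instance, replacing every dominated action with a lottery that dominates it is an upgrade. Condition \eqref{eq:nash} and point-nullity offer no protection against it.

\begin{example}\label{ex:wald}
Perturb the larger-integer game of \citet{Wald1945}: let \(A_1=A_2=\N\) and \(u_1(n,m)=-u_2(n,m)=\operatorname{sgn}(n-m)-1/n+1/m\). For either player, \(n+1\) strictly dominates \(n\). The pair \((k,k)\) is a Nash equilibrium of the restriction to \(\{1,\ldots,k\}^2\), so any weak-* cluster point of these point masses lies in \(\EqFin(\Gamma)\). It satisfies \eqref{eq:nash} and point-nullity. Nevertheless, each player gains \(1\) from the upgrade \(n\mapsto n+1\).
\end{example}

\section{The Trouble With a Second Draw}\label{sec:negative}

I begin with the counterexample. Let
\[
K\coloneqq\Bigl\{x\in\ell^2\colon x_n\geq0\text{ for all }n,\ \sum_nx_n\leq1\Bigr\},
\]
and in this section let \(\norm\cdot\) be the \(\ell^2\) norm. The set \(K\) is a closed convex subset of the unit ball. It contains the unit coordinate vectors, so it is not totally bounded.

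\citet{LinSternfeld1985} prove that every convex subset of a normed space that is not totally bounded has a Lipschitz self-map \(f\) with \(\inf_x\norm{f(x)-x}>0\). Fix such an \(f\colon K\to K\), a Lipschitz constant \(L\geq1\) for it, and an integer \(N\) with \(\sqrt{2/N}<\inf_x\norm{f(x)-x}\). Define
\[
g(x)_n\coloneqq\max\{f(x)_n-2/N,\,0\},\qquad S_\tau(x)\coloneqq\{n\colon f(x)_n>\tau\},
\]
and \(\kappa\coloneqq(22LN^2)^{-2}\). Give each of two players the action set \(K\), and let
\[
u_1(x,y)\coloneqq-\norm{x-y}^2,\qquad u_2(x,y)\coloneqq-\norm{y-(1-\kappa)x-\kappa g(x)}^2.
\]
Call this game \(\Gamma^\circ\). Player \(1\) wants to match player \(2\), who wants to be slightly displaced from player \(1\).

That \(\Gamma^\circ\) lacks approximate Nash equilibria is not enough for my purposes. A rule is fixed in advance and sees only its owner's draws, so it cannot simply prescribe a best reply. The game is designed so that those draws reveal the finitely many coordinates on which an improvement can be found. The small \(\kappa\) keeps the players close together, and the next lemma lets nearby players agree on the coordinates.

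\begin{lemma}\label{lem:pointer}
The map \(g\colon K\to K\) is \(L\)-Lipschitz, and \(\inf_x\norm{g(x)-x}>0\). Moreover, there is a finite set \(T\subseteq(1/N,2/N)\) such that
\begin{enumerate}[noitemsep]
\item for all \(\tau\in T\) and \(x\in K\), \(|S_\tau(x)|<N\) and \(g(x)\) vanishes off \(S_\tau(x)\); and
\item for every \(z\in K\), some \(\tau\in T\) has \(S_\tau(x)=S_\tau(z)\) for all \(x\in K\) with \(\norm{x-z}<11\sqrt\kappa\).
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pointer}]
The function \(t\mapsto\max\{t-2/N,0\}\) is \(1\)-Lipschitz, \(0\leq g(x)\leq f(x)\), and
\[
\norm{f(x)-g(x)}^2=\sum_n\min\{f(x)_n,2/N\}^2\leq2/N.
\]
These facts and the choice of \(N\) give the first sentence.

Take \(N\) disjoint open intervals of length \(1/N^2\) in \((1/N,2/N)\), and let \(T\) be the set of their midpoints. A point of \(K\) has fewer than \(N\) coordinates above \(1/N\). Together with \(\tau<2/N\), this gives the first item. It also implies that one of the intervals contains no coordinate of \(f(z)\). Its midpoint \(\tau\) is at distance at least \(1/(2N^2)\) from every such coordinate. If \(\norm{x-z}<11\sqrt\kappa=1/(2LN^2)\), then \(|f(x)_n-f(z)_n|<1/(2N^2)\) for all \(n\), so \(S_\tau(x)=S_\tau(z)\).
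\end{proof}

Let \(\operatorname{mid}(x,x')\coloneqq(x+x')/2\). By strict concavity, this action strictly dominates the fair lottery over \(x\) and \(x'\) whenever \(x\neq x'\).

\begin{proposition}\label{prop:obstruction}
Let \((\sigma^\alpha)\) be a net of profiles of \(\Gamma^\circ\) such that
\[
\limsup_\alpha\gamma_i(\varphi,\sigma^\alpha)\leq0\qquad\text{for both }i\text{ and every map }\varphi\colon K\to K.
\tag{R}\label{eq:revision}
\]
Then neither of the following holds:
\begin{enumerate}[noitemsep,label=(\alph*)]
\item \(\limsup_\alpha\gamma_i(\operatorname{mid},\sigma^\alpha)\leq0\) for both \(i\);
\item each \(\sigma^\alpha\) is an \(\varepsilon^\alpha\)-equilibrium of a finite restriction, with \(\varepsilon^\alpha\to0\).
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:obstruction}]
Suppose that (a) or (b) holds. I suppress \(\alpha\); all limits are along the net. Let \(X_1\) and \(X_2\) be independent with laws \(\sigma_1\) and \(\sigma_2\), and put
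\[
z\coloneqq m_1\coloneqq\E X_2,\qquad m_2\coloneqq(1-\kappa)\E X_1+\kappa\E g(X_1).
\]
Both points lie in \(K\). Up to a term that does not depend on \(b\), \(u_i(b,\sigma_{-i})\) equals \(-\norm{b-m_i}^2\).

\smallskip
\textit{Step 1: the players are close on average.} For \(s\in(0,1]\), the gain from the map \(x\mapsto(1-s)x\) is
\[
2s\,\E\langle X_i-m_i,X_i\rangle-s^2\,\E\norm{X_i}^2.
\]
Applying \eqref{eq:revision} and then letting \(s\downarrow0\) gives \(\limsup\E\langle X_i-m_i,X_i\rangle\leq0\). Since inner products of points of \(K\) lie in \([0,1]\),
\begin{align*}
\sum_{i=1}^2\E\langle X_i-m_i,X_i\rangle&=\E\norm{X_1-X_2}^2+\kappa\langle\E X_1-\E g(X_1),z\rangle\\
&\geq\E\norm{X_1-X_2}^2-\kappa.
\end{align*}
Hence, eventually,
\[
\E\norm{X_1-z}^2+\E\norm{X_2-z}^2=\E\norm{X_1-X_2}^2\leq4\kappa.
\]
It follows that \(\norm{m_2-z}\leq\norm{\E X_1-z}+2\kappa\leq4\sqrt\kappa\). Thus, eventually and for both \(i\),
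\begin{equation}\label{eq:close}
\norm{m_i-z}\leq4\sqrt\kappa\qquad\text{and}\qquad\E\norm{X_i-m_i}^2\leq36\kappa.
\end{equation}

\smallskip
\textit{Step 2: outliers disappear.} I claim that \(\Prob(\norm{X_i-m_i}\geq7\sqrt\kappa)\to0\). This is the only step that uses (a) or (b).

The gain from \(\operatorname{mid}\) is \(\frac12\E\norm{X_i-\E X_i}^2\). Under (a), it tends to zero. As \(\norm{\E X_i-m_i}\leq6\sqrt\kappa\) by \eqref{eq:close}, the claim follows from Chebyshev's inequality.

Under (b), let \(\ell_i\) be the minimum of \(\norm{b-m_i}^2\) over the support of \(\sigma_i\). The minimizer is available in the restriction, so the nonnegative variable \(\norm{X_i-m_i}^2-\ell_i\) has mean at most \(\varepsilon^\alpha\). By \eqref{eq:close}, \(\ell_i\leq36\kappa\). Markov's inequality bounds the probability in the claim by \(\varepsilon^\alpha/(13\kappa)\).

In either case, \eqref{eq:close} now gives
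\begin{equation}\label{eq:outliers}
\Prob\bigl(\norm{X_i-z}<11\sqrt\kappa\bigr)\longrightarrow1\qquad\text{for both }i.
\end{equation}

\smallskip
\textit{Step 3: both players locate the relevant coordinates.} For each \(\alpha\), choose \(\tau\in T\) for \(z\) as in Lemma~\ref{lem:pointer}, and put \(S\coloneqq S_\tau(z)\). Let \(P\) and \(Q\) be the orthogonal projections onto the coordinates in \(S\) and outside \(S\), respectively. By \eqref{eq:outliers}, \(\Prob(S_\tau(X_i)=S)\to1\). In particular, \(\E\norm{Qg(X_1)}\to0\).

The set \(S\) may vary with \(\alpha\), but \(T\) is finite and \(|S|<N\). So pass to a subnet along which \(\tau\) and \(d\coloneqq|S|\) are constant and, for both \(i\),
\begin{itemize}[noitemsep]
\item the coordinates of \(m_i\) in \(S\), listed by increasing index, converge to some \(v_i\in\R^d\); and
\item \((\E\norm{QX_i}^2)^{1/2}\) converges to some \(\beta_i\).
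\end{itemize}

For \(s\in[0,1]\), define \(\varphi_{i,s}\colon K\to K\) as follows. If \(|S_\tau(x)|\neq d\), leave \(x\) alone. Otherwise, overwrite the coordinates of \(x\) in \(S_\tau(x)\), by increasing index, with those of \(v_i\); multiply the remaining coordinates by \(1-s\); and take the nearest point of \(K\). This map does not depend on \(\alpha\), so \eqref{eq:revision} applies to it.

On the event \(S_\tau(X_i)=S\), the vector obtained before the last operation is within \(o(1)\) of \(Pm_i+(1-s)QX_i\). The last operation does not increase the distance to \(m_i\in K\). All of these vectors are uniformly bounded, so
\begin{align*}
\gamma_i(\varphi_{i,s},\sigma)&\geq\E\norm{X_i-m_i}^2-\E\norm{(1-s)QX_i-Qm_i}^2-o(1)\\
&\geq\E\norm{P(X_i-m_i)}^2+2s\,\E\langle QX_i-Qm_i,QX_i\rangle-s^2-o(1).
\end{align*}
Using \eqref{eq:revision}, first with \(s=0\) and then with arbitrarily small \(s>0\), yields
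\begin{equation}\label{eq:split}
\E\norm{P(X_i-m_i)}^2\to0\qquad\text{and}\qquad\beta_i^2\leq\limsup\,\langle Qm_i,\E QX_i\rangle.
\end{equation}

\smallskip
\textit{Step 4: the other coordinates vanish.} The definitions of \(m_1\) and \(m_2\), with \(\E\norm{Qg(X_1)}\to0\), imply
\[
\limsup\norm{Qm_1}\leq\beta_2\qquad\text{and}\qquad\limsup\norm{Qm_2}\leq(1-\kappa)\beta_1.
\]
By \eqref{eq:split} and the Cauchy--Schwarz inequality,
\[
\beta_1^2+\beta_2^2\leq(2-\kappa)\beta_1\beta_2\leq(1-\kappa/2)(\beta_1^2+\beta_2^2).
\]
So \(\beta_1=\beta_2=0\) and \(\norm{Qm_i}\to0\). Combined with the first part of \eqref{eq:split}, this gives \(\E\norm{X_i-m_i}^2\to0\) for both \(i\).

For \(i=2\), it follows that \(\norm{z-m_2}\to0\). For \(i=1\), since \(g\) is Lipschitz, it follows that \(\norm{m_2-(1-\kappa)z-\kappa g(z)}\to0\). Therefore, \(\kappa\norm{g(z)-z}\to0\), contradicting Lemma~\ref{lem:pointer}.
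\end{proof}

\begin{theorem}\label{thm:negative}
There are \(\varepsilon>0\) and a finite set \(\Phi\) of maps \(K\to K\) such that, in \(\Gamma^\circ\),
\begin{enumerate}[noitemsep]
\item at every randomization, some player gains more than \(\varepsilon\) from a rule in \(\Phi\cup\{\operatorname{mid}\}\); and
\item at every \(\varepsilon\)-equilibrium of every finite restriction, some player gains more than \(\varepsilon\) from a map in \(\Phi\).
\end{enumerate}
Consequently, \(\Gamma^\circ\) has no \(2\)-proof randomization, and at every element of \(\EqFin(\Gamma^\circ)\) some player gains at least \(\varepsilon\) from a one-draw rule.\footnote{Countable action sets suffice. Confine both players to the finitely supported rational vectors in \(K\). These are dense and closed under midpoints, and payoffs are Lipschitz. After the values of the maps in \(\Phi\) are rounded finely enough, the conclusions hold with \(\varepsilon/2\).}
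\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:negative}]
Direct the pairs \((\Phi,\varepsilon)\) by enlarging \(\Phi\) and shrinking \(\varepsilon\). If an item holds for one pair, it holds for all later pairs, so the items can be treated separately.

If the first fails for every pair, Lemma~\ref{lem:dense} provides, for each pair, a profile at which all gains from \(\Phi\cup\{\operatorname{mid}\}\) are at most \(2\varepsilon\). This net satisfies \eqref{eq:revision} and (a). If the second fails for every pair, the offending profiles form a net that satisfies \eqref{eq:revision} and (b). Proposition~\ref{prop:obstruction} excludes both.

Finally, the largest gain \eqref{eq:gain} over \(i\) and \(\Phi\) is weak-* continuous in \(\widehat\Lambda\), so the bound in the second item passes to limits as a weak inequality.
\end{proof}

The counterexample of \citet{Whitmeyer2026} is a two-player zero-sum game. Mine could not have been.

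\begin{proposition}\label{prop:zero-sum}
Every bounded two-player zero-sum game has a randomization that is \(k\)-proof for all \(k\).
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:zero-sum}]
Let \(v\coloneqq\inf_{q\in\Delta_f(A_2)}\sup_{a_1}u_1(a_1,q)\). Fix \(\varepsilon>0\) and finitely many rules for player \(2\). Choose \(\sigma_2\) with \(\sup_{a_1}u_1(a_1,\sigma_2)\leq v+\varepsilon\). Let \(F_2\) be a finite set containing the support of \(\sigma_2\) and every action that these rules can produce from draws in that support.

Some \(\sigma_1\in\Delta_f(A_1)\) has \(u_1(\sigma_1,b)\geq v-\varepsilon\) for all \(b\in F_2\). Otherwise, a separating hyperplane in \(\R^{F_2}\) would give a lottery \(q\) on \(F_2\) with \(\sup_{a_1}u_1(a_1,q)\leq v-\varepsilon\), contrary to the definition of \(v\). Thus, \(|u_1(\sigma)-v|\leq\varepsilon\), and at \(\sigma\) every rule of player \(1\) and every listed rule of player \(2\) gains at most \(2\varepsilon\). Take a cluster point of \(\Theta^\sigma\) as the list grows and \(\varepsilon\) shrinks.
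\end{proof}

\section{One Draw on the House}\label{sec:positive}

By Theorem~\ref{thm:negative}, solving larger and larger finite restrictions need not lead to a \(1\)-proof randomization. Instead, I let the players choose among finitely many \textit{rules}. A mixture of rules is then represented by a lottery that it nearly reproduces, up to scale. The following standard fact about positive operators supplies such lotteries.

View a one-draw rule \(M\) on a nonempty set \(X\) as a matrix with rows \(M(x)\). It acts on bounded functions by \(h\mapsto Mh\) and on summable row vectors by \(q\mapsto qM\), and \(\norm{qM}_1\leq\norm q_1\). Put \(r(M)\coloneqq\limsup_n\norm{M^n\mathbf 1}_\infty^{1/n}\in[0,1]\).

\begin{lemma}\label{lem:perron}
For every one-draw rule \(M\) on \(X\) and every \(\eta>0\), some \(q\in\Delta_f(X)\) has \(\norm{qM-r(M)q}_1<\eta\).
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:perron}]
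Write \(r\) for \(r(M)\), and take \(\lambda\in(r,r+\eta/3)\). The series \(h\coloneqq\sum_{n\geq0}\lambda^{-n-1}M^n\mathbf 1\) converges uniformly, \(h\geq1/\lambda\), and
\[
Mh=\lambda h-\mathbf 1\leq(\lambda-1/\norm h_\infty)h.
\]
Hence, \(M^n\mathbf 1\leq\lambda M^nh\leq\lambda(\lambda-1/\norm h_\infty)^nh\), and so \(r\leq\lambda-1/\norm h_\infty\). In particular, some \(x\) has \(1/h(x)\leq2(\lambda-r)\).

The vector \(p\coloneqq h(x)^{-1}\sum_{n\geq0}\lambda^{-n-1}\delta_xM^n\) is a countably supported lottery, and \(pM=\lambda p-\delta_x/h(x)\). Thus, \(\norm{pM-rp}_1\leq3(\lambda-r)<\eta\). Any finite lottery sufficiently close to \(p\) in \(\norm\cdot_1\) will do.
\end{proof}

\begin{proposition}\label{prop:finite-rules}
Fix a game, \(\varepsilon>0\), and, for each \(i\), a finite nonempty set \(R_i\) of one-draw rules and a finite set \(B_i\subseteq D_i(\Gamma)\). There is a profile \(\sigma\) such that \(\sigma_i(B_i)=0\) and \(\gamma_i(\rho,\sigma)\leq\varepsilon\) for every \(i\) and every \(\rho\in R_i\).
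\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:finite-rules}]
Normalize payoffs to lie in \([0,1]\), and suppose first that every \(B_i\) is empty. Choose \(\eta\in(0,1)\) with \(2\eta/(1-\eta)\leq\varepsilon\). Let \(W_i\) be the compact convex set of lotteries on \(R_i\) that give every rule weight at least \(\eta/|R_i|\). For \(w_i\in W_i\), let \(M_{w_i}\coloneqq\sum_{\rho\in R_i}w_i(\rho)\rho\).

If \(w_i\leq(1+s)w_i'\) coordinatewise, then \(r(M_{w_i})\leq(1+s)r(M_{w_i'})\). Since weights are bounded away from zero, \(w_i\mapsto r(M_{w_i})\) is continuous. A lottery that satisfies Lemma~\ref{lem:perron} at \(w_i\) therefore satisfies it throughout a neighborhood of \(w_i\). Cover \(W_i\) with finitely many such neighborhoods, and mix the corresponding lotteries using a partition of unity. By convexity of the norm, this gives a continuous map \(q_i\), from \(W_i\) to the lotteries on a fixed finite subset of \(A_i\), such that
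\begin{equation}\label{eq:eigen}
\norm{q_i(w_i)M_{w_i}-r(M_{w_i})q_i(w_i)}_1<\eta\qquad\text{for every }w_i\in W_i.
\end{equation}

Write \(q(w)\coloneqq(q_i(w_i))_{i\in I}\). The correspondence
\[
w\longmapsto\times_{i\in I}\ \operatorname*{arg\,max}_{w_i'\in W_i}\ \sum_{\rho\in R_i}w_i'(\rho)\gamma_i(\rho,q(w))
\]
has a closed graph and nonempty convex values. By Kakutani's theorem, it has a fixed point \(w\). Put \(\sigma\coloneqq q(w)\) and \(e_i(b)\coloneqq u_i(b,\sigma_{-i})-u_i(\sigma)\). Then \(|e_i|\leq1\), \(\sigma_ie_i=0\), and \(\gamma_i(\rho,\sigma)=\sigma_i\rho e_i\). By \eqref{eq:eigen},
\[
\sum_{\rho\in R_i}w_i(\rho)\gamma_i(\rho,\sigma)=\bigl(\sigma_iM_{w_i}-r(M_{w_i})\sigma_i\bigr)e_i\leq\eta.
\]
Now fix \(\rho\in R_i\), and compare \(w_i\) with the element of \(W_i\) that puts weight \(1-\eta\) on \(\rho\) and spreads the rest uniformly over \(R_i\). As gains are at least \(-1\), the optimality of \(w_i\) gives \((1-\eta)\gamma_i(\rho,\sigma)-\eta\leq\eta\). Hence, \(\gamma_i(\rho,\sigma)\leq\varepsilon\).

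Next, allow the sets \(B_i\) to be nonempty. Let \(E_i\) be a finite set containing \(B_i\) and, for each of its members, the support of a strictly dominating lottery. For \(b\in B_i\), the lotteries on \(E_i\) that are at least as good as \(b\) against every \(a_{-i}\) form a nonempty compact set. Let \(C_i(b)\) maximize, over this set, the payoff against one fixed \(a_{-i}\). It puts no mass on \(B_i\), since moving such mass to the dominating lotteries would be a strict improvement. Set \(C_i(b)\coloneqq\delta_b\) for \(b\notin B_i\).

Thus, \(C_i\) is an upgrade with values in \(\Delta_f(A_i\setminus B_i)\). Apply the case already proved to the game with action sets \(A_i\setminus B_i\) and the matrix products \(\rho C_i\), for \(\rho\in R_i\), restricted to those sets. The resulting profile avoids each \(B_i\), and \(\gamma_i(\rho,\sigma)=\sigma_i\rho e_i\leq\sigma_i\rho C_ie_i\leq\varepsilon\).
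\end{proof}

\begin{theorem}\label{thm:positive}
Every game satisfying Assumption~\ref{ass:bounded} has a \(1\)-proof randomization whose outcome has point-nullity.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Direct the tuples \(((R_i,B_i)_{i\in I},\varepsilon)\) by enlarging the sets and shrinking \(\varepsilon\). For each, take a profile \(\sigma\) from Proposition~\ref{prop:finite-rules}. By Lemma~\ref{lem:dense}, the net \((\Theta^\sigma)\) has a cluster point. Along the net, the gain from each one-draw rule has nonpositive upper limit, and each dominated action eventually has probability zero. Both properties pass to the cluster point.
\end{proof}

The outcome in Theorem~\ref{thm:positive} satisfies \eqref{eq:nash}, and every upgrade has gain exactly zero. It also obeys the indifference principle. Apply \eqref{eq:gain} to the rule that keeps actions in a set \(B\subseteq A_i\) and redraws otherwise, and then to the same rule for \(A_i\setminus B\). The two gains are nonpositive and sum to zero, so
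\[
\widehat\Lambda\bigl(a\mapsto\mathbf 1_B(a_i)u_i(a)\bigr)=\widehat\Lambda_i(\mathbf 1_B)\,\widehat\Lambda(u_i).
\]

What can finite restrictions still deliver? Example~\ref{ex:wald} shows that badly chosen ones leave a profitable upgrade. Suitably random ones do not.

\begin{theorem}\label{thm:upgrades}
Every game satisfying Assumption~\ref{ass:bounded} has a finitely approximable equilibrium at which every upgrade of every player has gain zero.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upgrades}]
Normalize payoffs to lie in \([0,1]\), and let \(n\coloneqq|I|\). Fix \(\varepsilon>0\) and, for each \(i\), a finite nonempty \(G_i\subseteq A_i\) and a finite nonempty set \(R_i\) of upgrades. I construct a finite restriction that contains every \(G_i\) and at whose Nash equilibria no member of any \(R_i\) gains more than \(\varepsilon\). This suffices. As the sets grow and \(\varepsilon\) shrinks, these restrictions form an exhaustive net, and any weak-* cluster point of their equilibria has the stated property, since gains from upgrades are nonnegative.

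Let \(U_i\) be the average of the upgrades in \(R_i\), and put
\[
d_i(a)\coloneqq u_i(U_i(a_i),a_{-i})-u_i(a)\geq0,\qquad\eta\coloneqq\varepsilon/\max_j|R_j|.
\]
Extend \(d_i\) multilinearly. By nonnegativity, \(\gamma_i(\rho,\sigma)\leq|R_i|d_i(\sigma)\) for \(\rho\in R_i\), so it is enough to obtain \(d_i(\sigma)\leq\eta\).

For \(b\in G_i\) and an integer \(T\) to be chosen, let \(\mu_{i,b}\coloneqq T^{-1}\sum_{t=1}^T\delta_bU_i^t\). For every \(a_{-i}\), the payoffs \(u_i(\delta_bU_i^t,a_{-i})\) are nondecreasing in \(t\), and their increments sum to at most one. Hence,
\begin{equation}\label{eq:climb}
u_i(\mu_{i,b},a_{-i})\geq u_i(b,a_{-i})+d_i(b,a_{-i})\qquad\text{and}\qquad d_i(\mu_{i,b},a_{-i})\leq1/T.
\end{equation}

Take \(J\) samples from each \(\mu_{i,b}\), all independent, and let \(\nu_{i,b}\) be their empirical distribution. Form \(F_i\) by listing \(G_i\) and then player \(i\)'s samples. Each list has at most \(m\coloneqq(J+1)\max_j|G_j|\) entries. I claim that, for suitable \(J\) and \(T\), with positive probability the following hold for every \(i\) and every \(a_{-i}\in F_{-i}\):
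\begin{align}
u_i(\nu_{i,b},a_{-i})&\geq u_i(b,a_{-i})+d_i(b,a_{-i})-\eta&&\text{for every }b\in G_i,\label{eq:replicate}\\
d_i(x,a_{-i})&\leq\eta&&\text{for every sample }x\text{ of player }i.\label{eq:exhausted}
\end{align}
Indeed, fixing one position in each opponent's list gives a random \(a_{-i}\) that is independent of player \(i\)'s samples. Condition on it and use \eqref{eq:climb}. By Hoeffding's inequality, an instance of \eqref{eq:replicate} fails with probability at most \(e^{-2J\eta^2}\). By Markov's inequality, an instance of \eqref{eq:exhausted} fails with probability at most \(1/(T\eta)\). There are at most \(nm^n\) instances of each. Choose \(J\) so that \(nm^ne^{-2J\eta^2}<1/2\), and then \(T\) so that \(nm^n/(T\eta)<1/2\). This proves the claim.

Fix such a realization, a Nash equilibrium \(\sigma\) of \(\Gamma|_F\), and an action \(x\) in the support of \(\sigma_i\). If \(x\) is a sample, then \(d_i(x,\sigma_{-i})\leq\eta\) by \eqref{eq:exhausted}. If \(x\in G_i\), then it is at least as good against \(\sigma_{-i}\) as \(\nu_{i,x}\), so \eqref{eq:replicate} gives the same bound. Averaging over \(x\) yields \(d_i(\sigma)\leq\eta\).
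\end{proof}

\begin{corollary}\label{cor:boundary}
Over the class of bounded games with finitely many players:
\begin{enumerate}[noitemsep]
\item for \(k\geq1\), \(k\)-proof randomizations always exist if and only if \(k=1\), in which case point-nullity can be required as well; and
\item some finitely approximable equilibrium always withstands all upgrades, but there need not be one that withstands all maps \(A_i\to A_i\).
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:boundary}]
The positive statements are Theorems~\ref{thm:positive} and~\ref{thm:upgrades}. The negative ones follow from Theorem~\ref{thm:negative}.
\end{proof}

\section{Discussion}

Universal existence in finitely additive strategies is due to \citet{KhanPedersenStinchcombe2026}, whose incentive condition is \eqref{eq:nash}. \citet{FleschVermeulenZseleva2021} exhibit, under a different equilibrium concept, play that is concentrated on dominated actions, and \citet{Whitmeyer2026} proves that no universally nonempty concept satisfying a weak zero-sum coherence condition can ignore the whole dominated set. Theorem~\ref{thm:positive} strengthens the latter's existence theorem: it keeps point-nullity and the coherence condition, and it enlarges the deviations from fixed actions to all one-draw rules.\footnote{The coherence inequality, \(\widehat\Lambda_2(u_1(b_1,\cdot))+\widehat\Lambda_1(u_2(\cdot,b_2))\leq0\) in zero-sum games, is the sum of two instances of \eqref{eq:nash}. Unlike that inequality, \(1\)-proofness constrains the joint outcome and not just its marginals.} Theorem~\ref{thm:upgrades} locates, within his own solution, an equilibrium in which correcting dominated play earns nothing.

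Deviations that depend on one's realized action are familiar from correlated equilibrium, and I borrow from that literature the idea of answering a mixture of deviations with its stationary distribution \citep{HartSchmeidler1989,StoltzLugosi2007}. The closest antecedent to Proposition~\ref{prop:finite-rules} is \citet[Theorem~2]{CaiEtAl2024}, which builds on \citet{ZhangEtAl2024}. They use approximately stationary distributions to obtain approximate \textit{correlated} equilibria against any finite set of maps, with no continuity needed of payoffs. Proposition~\ref{prop:finite-rules} makes the players independent, keeps them off prescribed dominated actions, and allows redraws, which is why eigenvectors replace stationary distributions.

Several other ingredients are also borrowed.\footnote{Lemma~\ref{lem:dense} adapts the usual second-moment argument for exchangeable arrays; compare \citet{LovaszSzegedy2006}. Replacing a lottery with an empirical sample, as in Theorem~\ref{thm:upgrades}, follows \citet{Althofer1994}.} In particular, the map \(f\) comes from \citet{LinSternfeld1985}, and encoding a fixed-point problem as a game between an imitator and a displacer is folklore; compare the imitation games of \citet{McLennanTourky2010}. What Proposition~\ref{prop:obstruction} adds is that the absence of approximate fixed points can be exploited by players who consult only their own draws.

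In sum, universal existence does not force players to lose anything by failing to revise a single draw, dominated or not. It can force them to lose by failing to compare two.

\end{document}
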